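# On the Smoothness Cost of Conditionals

Claude

*Autonomous unpublished manuscript*

### Containment, Automatic Differentiation, and a Square-Root Law

**Abstract.** A higher-order program built from smooth primitives denotes a smooth function, and automatic differentiation is correct on it. Conditionals destroy both guarantees, although many programs with conditionals do denote smooth functions. We ask whether such programs can be rewritten, using primitives of bounded arity, so that they are smooth by construction. Our setting is the simply typed λ-calculus with real numerals, addition, multiplication, comparisons and conditionals. We first prove that every $C^1$ program of first-order type is equivalent to a conditional-free one whose primitives are $C^1$ functions of at most three variables. For programs with rational numerals, four fixed primitives suffice. More generally, a $C^{D-1}$ program can be rebuilt from $C^\kappa$ primitives when $1\le\kappa<D^{1/3}$, and when $1\le\kappa<\sqrt D$ if its guards are affine in the inputs. We then show that $\sqrt D$ cannot be improved: the volume of a $D$-dimensional polytope with sufficiently many moving facets is a $C^{D-1}$ program that cannot be built from $C^\kappa$ primitives of a given arity, for any $\kappa>\sqrt D$. Conditionals can therefore always be removed without loss of smoothness in class $C^1$, and in no class $C^k$ with $2\le k<\infty$. The rewriting is exact on every input, but we do not bound its size.

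## 1 Introduction

The simplest way to guarantee that a program is differentiable is to assemble it from differentiable parts. Barthe, Crubillé, Dal Lago and Gavazzo [2] showed that higher-order functions do not disturb this principle. By their Containment Theorem, a simply typed term of first-order type stays inside any class of functions that contains the primitives, constants and projections and is closed under composition. They also proved forward automatic differentiation (AD) correct for such terms.

Conditionals fall outside both results. The term `if x = 0 then 0 else x` denotes the identity, yet AD returns $0$ at the origin [3]. For continuity, [2] responds with a refinement type system, and it leaves the treatment of differentiability open.

There is a question that comes before the design of any such system. Suppose a program with conditionals does denote a smooth function. Does it need its conditionals, or is there an equivalent program all of whose steps are smooth? We cannot declare each such function to be a new primitive, so we require primitives of bounded arity. A positive answer gives a converse to the Containment Theorem. A negative answer shows that every language that obtains smoothness by composing such primitives must omit some smooth programs.

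We answer the question for programs built from polynomial arithmetic and comparisons. The answer depends on how many derivatives are required.

- In Section 5 we prove a containment theorem for conditionals. Every $C^{D-1}$ program is a composition of $C^\kappa$ functions of three variables if $1\le\kappa<D^{1/3}$. If the guards are affine in the inputs, $1\le\kappa<\sqrt D$ suffices. Neither bound depends on the number of inputs or on the degrees involved. In particular, every $C^1$ program has an equivalent on which ordinary AD is correct at every input.
- In Section 6 we show that the exponent $\sqrt D$ is optimal for affine guards. The counterexamples are volumes of polytopes. The lower bound holds for arbitrary primitives of bounded arity, and it is local, so recursion does not circumvent it.

For example, the area of a polygon, as a function of the positions of its $n$ moving sides in general directions, is $C^1$. It can always be built from ternary $C^{1.41}$ primitives, and for large $n$ it cannot be built from ternary $C^{1.42}$ primitives. In dimension three the volume is $C^2$, but no library of $C^2$ primitives of bounded arity expresses it for all $n$.

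## 2 The Setting

For a collection $\mathfrak F$ of real functions, let $\Lambda_{\mathfrak F}$ be the calculus of [2]. It is the simply typed λ-calculus with products, a type $\mathtt R$, a numeral for each real, and an operator for each member of $\mathfrak F$. It has the usual set-theoretic semantics. A *superposition* of $\mathfrak F$ is a function obtained by composing members of $\mathfrak F$, constants and projections.

Let $\Lambda_{\mathtt{if}}$ have the operators $+$, $\times$ and $<$, the last with values in $\{0,1\}$, together with conditionals at every type. By a *program* we mean a term of type $\mathtt R$ whose free variables have type $\mathtt R$.

A function $f:\mathbb R^n\to\mathbb R$ is *piecewise polynomial* if $\mathbb R^n$ is covered by finitely many semialgebraic sets on each of which $f$ is a polynomial. It is *polyhedral* if these sets can be defined by affine inequalities. Programs whose guards compare affine functions of the inputs denote polyhedral functions.

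**Proposition 1.** *The programs of $\Lambda_{\mathfrak F}$ denote exactly the superpositions of $\mathfrak F$. The programs of $\Lambda_{\mathtt{if}}$ denote exactly the piecewise polynomial functions.*

*Proof.* Each of these functions is clearly denoted by a program. Conversely, both classes contain the constants and projections and are closed under composition, so the Containment Theorem [2, Theorem 1] applies. For $\Lambda_{\mathtt{if}}$, note that conditionals at higher types are defined pointwise from the conditional at type $\mathtt R$, which is a piecewise polynomial function of three variables. ∎

For a real $\kappa\ge1$ that is not an integer, $C^\kappa$ means $C^{\lfloor\kappa\rfloor}$ with top derivatives locally Hölder of exponent $\kappa-\lfloor\kappa\rfloor$. We write $\mathfrak S_\kappa$ for the class of superpositions of total $C^\kappa$ functions of at most three variables. It contains all polynomials and is closed under sums and products.

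Norms and distances are taken in the maximum norm, and $\mathbb B=[-1,1]^n$. "Smooth" means $C^\infty$ in the proofs. The letter $C$ denotes constants that may change from line to line. We fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

## 3 Where the Difficulty Lies

This section is informal and is not used in the proofs.

Near a point where many branches meet, one would like to interpolate between the branch polynomials using weights. The weights are discontinuous at that point, so a smooth program cannot hold them as intermediate values. At distance $\delta$ from the point, however, it can hold a bounded quantity $v$ in the damped form $\delta^b v$.

An operation that turns $\delta^bv$ into $\delta^{b'}T(v)$ has $\kappa$-th derivative of order $\delta^{b'-\kappa b}$. Each nonlinear layer therefore multiplies the exponent by $\kappa$, while sums are free. The inputs arrive with exponent $1$. Neighbouring branches of a $C^{D-1}$ program differ by $O(\delta^D)$. We can thus afford $\rho$ layers when $\kappa^\rho<D$.

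Two obstacles remain. First, exponents never decrease. If a guard or a difference of branches is computed in the obvious way and comes out as $\delta^{10}$, no Lipschitz operation can magnify it again. We avoid this by evaluating polynomials modulo $1$ at nearby grid points, so that the cancellation takes place among integers that are never computed. Second, the branches may be tangent to high order along singular sets, so no single $\delta$ describes them. We use a finite sequence of scales adapted to a stratification.

## 4 Warming Up: Computing at a Vanishing Scale

We first make the notion of a layer precise. Fix $\kappa\ge1$, an integer $\rho\geq1$ and a real $b>\kappa^\rho$. Choose $\theta>0$ small enough that there are exponents
$$1=b_0<b_1<\dots<b_\rho=b,\qquad b_{i+1}>\kappa(b_i+\theta).$$

We handle two scales at once. Given $j_0\in\mathbb N$, put
$$\mathcal I=\{(j,j')\in\mathbb N^2: j'\le j+j_0\},\qquad \delta=2^{-j},\qquad \delta'=2^{-j'}.$$
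A *family* assigns a function $v_{j,j'}:\mathbb R^n\to\mathbb R$ to each index in $\mathcal I$. We usually omit the indices.

**Definition 1 (Rank).** A family has *rank* $0$ if it is $P/\delta$ for a fixed polynomial $P$. It has rank $i+1$ if it is a finite linear combination, with fixed coefficients, of families $T_{j,j'}(v_{j,j'})$, where $v$ has rank $i$ and the $T_{j,j'}:\mathbb R\to\mathbb R$ are smooth with
$$\sup\big|T_{j,j'}^{(l)}\big|\le C_l\,\delta^{-\theta l}\qquad(l\ge0).$$

**Lemma 1.** *Let $i\ge1$.*

1. *Families of rank $i$ are uniformly bounded.*
2. *A fixed polynomial in families of rank $i$ has rank $i+1$.*
3. *If a family $(v_j)$ of rank $i$ is constructed using $j$ alone, then $(j,j')\mapsto v_{j'}$ also has rank $i$.*

*Proof.* The first claim is the case $l=0$ of the definition. For the second, every polynomial is a linear combination of powers of linear forms. On a bounded set, a power agrees with a compactly supported smooth function. The third follows by induction from $\delta/\delta'\le2^{j_0}$. ∎

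**Lemma 2 (Fundamental Lemma).** *Let $v$ have rank $\rho$. Let $z,z'$ be polynomials, let $c,c'\ge1$, and let $\psi,\psi'$ be smooth with compact support in $\mathbb R\setminus\{0\}$. Then*
$$\sum_{(j,j')\in\mathcal I}\psi\big(z/\delta^{1/c}\big)\,\psi'\big(z'/\delta'^{\,1/c'}\big)\,\delta^{b}\,v_{j,j'}\ \in\ \mathfrak S_\kappa .$$

*Proof.* Choose a smooth $\Psi$, compactly supported in $\mathbb R\setminus\{0\}$, that equals $1$ on the supports of $\psi$ and $\psi'$. Split $\mathcal I$ into residue classes modulo a large integer, so that within a class the functions $\Psi(y/\delta^{1/c})\Psi(y'/\delta'^{\,1/c'})$ have disjoint supports. It suffices to treat one class. Let $R_{j,j'}\subseteq\mathbb R^n$ be the set where the two cutoffs in the statement are nonzero.

We show that for each family $u$ of rank $i\le\rho$, some member of $\mathfrak S_\kappa$ equals $\delta^{b_i}u_{j,j'}$ on every $R_{j,j'}$. For $i=0$ this is the polynomial $P$. For the inductive step, consider
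$$G(y,y',t)=\sum_{(j,j')}\Psi\big(y/\delta^{1/c}\big)\,\Psi\big(y'/\delta'^{\,1/c'}\big)\,\delta^{b_{i+1}}\,T_{j,j'}\big(t/\delta^{b_i}\big),$$
where the sum runs over the class.

The derivatives of order $l$ of a summand are $O(\delta^{b_{i+1}-l(b_i+\theta)})$. By interpolation, its $C^\kappa$ norm is $O(\delta^{b_{i+1}-\kappa(b_i+\theta)})$. The exponent is positive, and there are $O(j+1)$ summands for each $j$. Hence the series converges in $C^\kappa$. On $R_{j,j'}$ we have
$$G(z,z',\delta^{b_i}u)=\delta^{b_{i+1}}T_{j,j'}(u).$$
Taking linear combinations completes the step.

In the last step, use $\psi$ and $\psi'$ in place of $\Psi$. The result is the required summand on each $R_{j,j'}$, and it is zero elsewhere. ∎

We now show that one layer evaluates any polynomial modulo $1$, at any magnification. Fix a degree bound $d$. Fix finitely many nonzero integer linear forms $\ell$ whose powers span the polynomials of degree at most $d$, and an integer $\lambda>4\max\|\ell\|_1$.

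A *grid* is a set $\delta(X+\lambda\mathbb Z^n)$ with $X\in\{0,\dots,\lambda-1\}^n$. A point $x$ is *near* the grid if $\|x-\tilde x\|<\delta$ for some grid point $\tilde x$. That point is then unique.

**Lemma 3 (Sampling).** *Fix $X$, a polynomial $g$ of degree at most $d$, and arbitrary reals $m_j$. There is a family $u$ of rank $1$ such that*
$$u_j(x)\equiv m_j\,g(\tilde x)\pmod 1$$
*whenever $x$ is near the grid.*

*Proof.* By additivity, assume $g=a\,\ell^e$. Write $\{\cdot\}$ for the fractional part and put
$$T_j(t)=\sum_{k\in\ell(X)+\lambda\mathbb Z}\big\{m_j\,a\,(\delta k)^e\big\}\ \varphi\!\left(\frac{t-k}{\|\ell\|_1}\right).$$
The bumps have disjoint supports, so every derivative of $T_j$ is bounded independently of $j$. If $x$ is near the grid, then $k=\ell(\tilde x)/\delta$ lies in $\ell(X)+\lambda\mathbb Z$, and $|\ell(x)/\delta-k|\le\|\ell\|_1$. So $u_j=T_j(\ell/\delta)$ works. ∎

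Finally, choose a smooth $\chi$ supported in $(-1,1)$ with $\sum_{k\in\mathbb Z}\chi(t-k)=1$. For a multi-index $\beta$, let
$$\Gamma_{X,\beta}(x)=\prod_{i=1}^n\ \sum_{k\in X_i+\lambda\mathbb Z}\chi(x_i/\delta-k)\,\frac{(x_i/\delta-k)^{\beta_i}}{\beta_i!}.$$
This is a product of families of rank $1$, and it vanishes unless $x$ is near the grid of $X$. We have $\sum_X\Gamma_{X,0}=1$. By Taylor's formula, every polynomial $a$ satisfies
$$a(x)=\sum_{X,\beta}\Gamma_{X,\beta}(x)\ \delta^{|\beta|}\,\partial^\beta a(\tilde x),\tag{1}$$
where $\tilde x$ is taken in the grid of $X$.

## 5 A Containment Theorem for Conditionals

The goal of this section is the following result.

**Theorem 1.** *Let $D\ge2$ be an integer, let $f:\mathbb R^n\to\mathbb R$ be piecewise polynomial of class $C^{D-1}$, and let $\kappa\ge1$. Suppose that $\kappa^3<D$, or that $f$ is polyhedral and $\kappa^2<D$. Then $f\in\mathfrak S_\kappa$.*

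Put $\rho=2$ in the polyhedral case and $\rho=3$ otherwise. Fix $b$ with $\kappa^\rho<b<D$, choose $\theta$ as in Section 4, and let $\mu=b/D<1$. We first represent $f$ on $\mathbb B$, and extend to $\mathbb R^n$ at the end.

### 5.1 Pieces and Strata

We use the following facts from real algebraic geometry [4, Chapters 2 and 3].

- **(F1)** A closed semialgebraic set is a finite union of *basic* sets $\{g_1\ge0,\dots,g_l\ge0\}$.
- **(F2)** Let $u,v$ be continuous semialgebraic functions on a compact semialgebraic set, with $u=0$ wherever $v=0$. Then $|u|^N\le C|v|$ for some $N$ and $C$.
- **(F3)** A monotone semialgebraic function $(0,\frac12]\to(0,\infty)$ lies between $t^N$ and $t^{-N}$ for some $N$.
- **(F4)** For a nonempty semialgebraic set $S$, we have $\dim(\overline S\setminus S)<\dim S$, and Zariski closure preserves dimension. A nonempty real algebraic set $Z$ has an algebraic subset $\operatorname{Sing}Z$ of smaller dimension. Near each point outside this subset, $Z$ is the zero set of $n-\dim Z$ polynomials that vanish on $Z$ and have independent gradients.

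Take the closures of the interiors of the sets on which $f$ is polynomial. They still cover $\mathbb R^n$. By (F1), we obtain finitely many nonempty basic sets $A_\nu$ covering $\mathbb R^n$, and polynomials $p_\nu$, such that $f$ and $p_\nu$ have the same derivatives of order less than $D$ on $A_\nu$. In the polyhedral case we take the $A_\nu$ to be polyhedra. Let $d$ bound the degrees of the $p_\nu$ and of the polynomials defining the $A_\nu$.

The derivatives of $f$ of order $D-1$ are continuous and piecewise polynomial. Restricting them to segments shows that they are Lipschitz on bounded sets. Taylor's formula then gives
$$|\partial^\beta(f-p_\nu)(x)|\le C\operatorname{dist}(x,A_\nu)^{D-|\beta|}\qquad(x\in\mathbb B,\ |\beta|<D).\tag{2}$$

Define algebraic sets $\mathbb R^n=Z_0\supsetneq Z_1\supsetneq\dots\supsetneq Z_q=\emptyset$ as follows. The set $Z_{i+1}$ is the Zariski closure of the union of $\operatorname{Sing}Z_i$ and the boundaries, relative to $Z_i$, of the sets $A_\nu\cap Z_i$. The dimension drops at each step, by (F4).

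Let $h_i$ be a finite list of generators of the ideal of polynomials vanishing on $Z_i$, scaled so that $\|h_i\|\le\frac12$ on $\mathbb B$. We take $h_0=0$ and $h_q=\frac12$. The set $\mathbb B^\circ=\mathbb B\setminus Z_1$ is dense in $\mathbb B$.

**Lemma 4.** *There is $N$ such that the following hold for all $0\le i<q$ and all $x\in\mathbb B$ with $e=\|h_{i+1}(x)\|>0$.*

1. *$\operatorname{dist}(x,Z_i)\le\|h_i(x)\|\,e^{-N}$.*
2. *If $\operatorname{dist}(x,Z_i)\le e^N$ and $\operatorname{dist}(x,A_\nu)\le e^N$, then every point of $Z_i$ nearest to $x$ belongs to $A_\nu$.*

*Proof.* For $0<t\le\frac12$, let $K_t$ be the compact set $\{x\in\mathbb B:\|h_{i+1}(x)\|\ge t\}$.

Near each point of $K_t$ we have $\operatorname{dist}(x,Z_i)\le C\|h_i(x)\|$. Off $Z_i$ this follows from continuity. On $Z_i$ it follows from (F4) and the implicit function theorem. So one constant works on all of $K_t$. The least such constant that is at least $1$ is a monotone semialgebraic function of $t$, and (F3) gives the first claim.

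Next, the second claim holds on $K_t$ with some $\varepsilon>0$ in place of $e^N$. Otherwise there would be points of $K_t$ converging to some $x^*\in Z_i\cap A_\nu$, whose nearest points lie in $Z_i\setminus A_\nu$ and also converge to $x^*$. Then $x^*$ would be a relative boundary point, so it would lie in $Z_{i+1}$. This contradicts $x^*\in K_t$. Apply (F3) to half the supremum of the admissible $\varepsilon\le1$. ∎

### 5.2 Choosing a Branch

At resolution $\delta$, we need to select a piece that passes close to the input. This is the only place where the form of the guards affects the number of layers.

**Lemma 5.** *There are a constant $C_1\ge1$ and families $\omega_\nu=(\omega_{\nu,j})$ such that, on $\mathbb B$,*
$$\sum_\nu\omega_{\nu,j}=1,\qquad \omega_{\nu,j}(x)\ne0\ \Longrightarrow\ \operatorname{dist}(x,A_\nu)\le C_1\delta .$$
*Each $\omega_\nu$ is a polynomial in families of rank $2$. In the polyhedral case, it is a linear combination of products of families of rank $1$, and each product satisfies the same implication.*

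*Proof.* Suppose we have functions $w_\nu$ such that at each point some $w_\nu$ equals $1$. Then the functions
$$w_\nu\prod_{\nu'<\nu}(1-w_{\nu'})\tag{3}$$
sum to $1-\prod_\nu(1-w_\nu)=1$.

*The polyhedral case.* Let $\sigma$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Put $w_\nu=\prod_g\sigma(g/\delta)$, where $g$ ranges over the affine functions defining $A_\nu$. The distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities [9]. So $w_\nu(x)\ne0$ implies $\operatorname{dist}(x,A_\nu)\le C\delta$. Take (3) as $\omega_\nu$ and multiply it out. Every resulting product contains all the factors of $w_\nu$.

*The general case.* Scale the defining polynomials $g$ so that $|g|\le\frac14$ on $2\mathbb B$. By (F2), there is $N_1$ with the following property: if $\tilde x\in2\mathbb B$ satisfies $g(\tilde x)>-\delta^{N_1}$ for all $g$ defining $A_\nu$, then $\operatorname{dist}(\tilde x,A_\nu)\le C\delta$.

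Fix a grid and a polynomial $g$, and put $y=-g(\tilde x)$. We construct a polynomial $\xi_g$ in families of rank $2$ such that, for $x\in\mathbb B$ near the grid,
$$\xi_g=0\ \text{ if } y\le0,\qquad \xi_g=1\ \text{ if } y\ge\delta^{N_1}.\tag{4}$$

Let $B=\delta^{-\theta}$, and fix an integer $L\ge N_1/\theta$. Lemma 3 gives families $u_l\equiv B^ly \pmod 1$ of rank $1$, for $0\le l\le L$. Choose smooth $1$-periodic functions $T^+$ that vanish on $[-\frac14,0]$, equal $1$ on $[\frac1{4B},\frac14]$, and have $r$-th derivative $O(B^r)$. Put $T^-(t)=T^+(-t)$ and
$$\xi_g=\sum_{l=0}^{L}T^+(u_l)\prod_{l'<l}\big(1-T^+(u_{l'})-T^-(u_{l'})\big).$$

Let $l^*\le L$ be the largest index with $B^{l^*}|y|\le\frac14$. If $l^*<L$, then $B^{l^*}|y|>\frac1{4B}$. The factor with index $l^*$ then vanishes, so only the summands with $l\le l^*$ contribute.

If $y\le0$, all these summands are zero. If $y\ge\delta^{N_1}$, then $B^Ly\ge1$, so $l^*<L$. In that case
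$$\xi_g=1-\prod_{l\le l^*}\big(1-T^+(u_l)\big)=1 .$$
This proves (4).

Put $w_\nu=\prod_g(1-\xi_g)$, over the polynomials defining $A_\nu$. Near the grid, $w_\nu=1$ if $\tilde x\in A_\nu$, and $w_\nu\ne0$ implies $\operatorname{dist}(x,A_\nu)\le C\delta$. To obtain $\omega_\nu$, multiply (3) by $\Gamma_{X,0}$ and sum over the grids. ∎

The resolution must itself depend on the input.

**Definition 2 (Scale).** A *scale* is a function
$$s=\min_{i_0\le i\le q}\|h_i\|^{c_i},\qquad\text{with } i_0\ge1\text{ and all } c_i\ge1 .$$

Every scale satisfies $0<s\le\frac12$ on $\mathbb B^\circ$.

**Lemma 6.** *For every scale $s$, the constant $1$ on $\mathbb B^\circ$ is a finite sum of series*
$$\sum_{j\ge0}\psi\big(z/\delta^{1/c}\big)\,\pi_j .$$
*Here $z,\psi,c$ are as in Lemma 2, and $\pi$ is a product of families of rank $1$. Wherever a summand is nonzero, $\delta/2<s\le2^c\delta$.*

*Proof.* For an entry $z$ of $h_i$, put $\varphi_{z,j}=\varphi(z/2^{-j/c_i})$. This has rank $1$, because $c_i\ge1$. Let
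$$\Theta_j=\prod_i\Big(1-\prod_{z\in h_i}\varphi_{z,j}\Big).$$
At each point of $\mathbb B^\circ$ we have $\Theta_0=0$, and $\Theta_j=1$ for large $j$. Hence $1=\sum_j(\Theta_{j+1}-\Theta_j)$.

Pass from $\Theta_j$ to $\Theta_{j+1}$ by changing one $\varphi_{z,j}$ at a time. Changing the entry $z$ of $h_i$ contributes the product of three kinds of factors:

- the difference $\varphi_{z,j}-\varphi_{z,j+1}=\psi(z/\delta^{1/c_i})$, where $\psi(t)=\varphi(t)-\varphi(2^{1/c_i}t)$;
- the cutoffs of the other entries of $h_i$;
- one factor $1-\prod\varphi$ for each of the other lists.

Expand the factors of the last kind using $1-\prod_la_l=\sum_l(1-a_l)\prod_{l'<l}a_{l'}$.

If one of the resulting products is nonzero, then $\|h_i\|\le2\delta^{1/c_i}$. Moreover, every list $h_{i'}$, including $h_i$, has an entry of absolute value greater than $(\delta/2)^{1/c_{i'}}$. These are the two required bounds. ∎

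Multiply the $j$-th summand of each series in Lemma 6 by $\omega_{\nu,j}$, and call the total $\Omega^s_\nu$. With $C_0=2C_1$, we have on $\mathbb B^\circ$
$$\sum_\nu\Omega^s_\nu=1,\qquad \Omega^s_\nu(x)\ne0\ \Longrightarrow\ \operatorname{dist}(x,A_\nu)\le C_0\,s(x).\tag{5}$$
The constant $C_0$ does not depend on $s$.

### 5.3 Small Corrections

The weights $\Omega^s_\nu$ need not extend continuously to $\mathbb B$. The next lemma shows that they can still be multiplied by polynomials that are small on their supports.

**Lemma 7.** *Let $s\le s'$ be scales, and let $a$ be a polynomial of degree at most $d$. Suppose that*
$$|\partial^\beta a(x)|\le C\,s(x)^{b-|\beta|}$$
*for all $\beta$ and all $x\in\mathbb B^\circ$ with $\operatorname{dist}(x,A_\nu)\le C_0s(x)$ and $\operatorname{dist}(x,A_{\nu'})\le C_0s'(x)$. Then $\Omega^s_\nu\,\Omega^{s'}_{\nu'}\,a$ agrees on $\mathbb B^\circ$ with a member of $\mathfrak S_\kappa$.*

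*Proof.* Expand the two weights, using the index $j$ for $s$ and $j'$ for $s'$. A product of summands can be nonzero only if $\delta/2<s\le s'\le2^{c'}\delta'$. So we may restrict to $\mathcal I$, for a suitable $j_0$. Expand $a$ by (1). We obtain a finite linear combination of series
$$\sum_{(j,j')\in\mathcal I}\psi\,\psi'\ \Pi\ \delta^{|\beta|}\partial^\beta a(\tilde x).\tag{6}$$
Here $\psi,\psi'$ abbreviate the two cutoffs. The family $\Pi$ collects $\pi_j$, $\pi'_{j'}$, $\omega_{\nu,j}$, $\omega_{\nu',j'}$ and $\Gamma_{X,\beta}$. By Lemma 1, it is a polynomial in families of rank $2$. In the polyhedral case we treat the products in Lemma 5 separately, so that $\Pi=v_1\cdots v_e$ with all $v_i$ of rank $1$.

Wherever $\psi\psi'\Pi\ne0$, the hypothesis applies at $x$, the scale $s(x)$ is comparable to $\delta$, and $\|x-\tilde x\|<\delta$. Taylor's formula for $\partial^\beta a$ gives
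$$|\delta^{|\beta|}\partial^\beta a(\tilde x)|\le C'\delta^b .$$
Put $y=\delta^{|\beta|-b}\partial^\beta a(\tilde x)/(8C')$, so that $|y|\le\frac18$ at these points. By Lemma 3, there is a family $u$ of rank $1$ with $u\equiv y\pmod1$ near the grid.

It suffices to find a family $W$ of rank $\rho$ with $\psi\psi'W=\psi\psi'\Pi\,y$ on $\mathbb B^\circ$. For then (6) equals $8C'\sum\psi\psi'\delta^bW$, and Lemma 2 applies.

In the general case, let $F$ be smooth and $1$-periodic, with $F(t)=t$ on $[-\frac14,\frac14]$. Then $W=\Pi\,F(u)$ has rank $3$, by Lemma 1, and has the required property.

In the polyhedral case we must save a layer. Choose $\eta>0$ with $\eta\sum_i|v_i|\le\frac18$ uniformly. Let $F$ be smooth and $1$-periodic, with $F(t)=t^{e+1}/(e+1)!$ on $[-\frac14,\frac14]$. Put
$$W=(2\eta)^{-e}\sum_{\varepsilon\in\{\pm1\}^e}\varepsilon_1\cdots\varepsilon_e\ F\Big(u+\eta\sum_i\varepsilon_iv_i\Big).$$
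This family has rank $2$. If some $v_i$ vanishes, the summands cancel in pairs and $W=0$. If $\psi\psi'\Pi\ne0$, we may replace $u$ by $y$ and $F$ by the monomial. The alternating sum then retains only the monomials that are odd in every $v_i$. In degree $e+1$ the only such monomial is $y\,v_1\cdots v_e$, and we get $W=\Pi\,y$. ∎

### 5.4 Putting the Scales Together

*Proof of Theorem 1.* Take $N$ from Lemma 4. Choose $M$ such that
$$M\ge2N,\qquad N/M\le1-\mu,\qquad 2^{M-N}\ge C_0 .$$

We construct a finite decreasing sequence of scales, starting from $s_0=\|h_q\|=\frac12$. For $i=q-1,\dots,0$, do the following.

1. Replace the current scale $s'$ by $s'^{\,1/\mu}$, repeatedly, until the exponent of $\|h_{i+1}\|$ is at least $M$.
2. If $i\ge1$, replace the current scale $s'$ by $\min(s',\|h_i\|)$.

We claim that consecutive scales $s'\ge s$ satisfy, on $\mathbb B^\circ$,
$$\operatorname{dist}(x,A_\nu)\le C_0s'(x)\ \Longrightarrow\ \operatorname{dist}(x,A_\nu)\le C_0s(x)^\mu .\tag{7}$$
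This is immediate for a step of the first kind, and at points where $s=s'$. In the remaining case, $s=\|h_i(x)\|<s'\le e^M$, where $e=\|h_{i+1}(x)\|$. The first part of Lemma 4 gives
$$\operatorname{dist}(x,Z_i)\le s\,e^{-N}\le\min\big(s^{1-N/M},\,e^{M-N}\big)\le\min\big(s^\mu,e^N\big).$$
Also, $\operatorname{dist}(x,A_\nu)\le C_0e^M\le e^N$. By the second part of Lemma 4, a nearest point of $Z_i$ lies in $A_\nu$. This proves (7).

For each scale, put $f_s=\sum_\nu\Omega^s_\nu\,p_\nu$. Consecutive scales satisfy
$$f_s-f_{s'}=\sum_{\nu,\nu'}\Omega^s_\nu\,\Omega^{s'}_{\nu'}\,(p_\nu-p_{\nu'}).$$
At the points considered in Lemma 7, both $A_\nu$ and $A_{\nu'}$ are within $C_0s^\mu$ of $x$, by (7). For $|\beta|<D$, estimate (2) yields
$$|\partial^\beta(p_\nu-p_{\nu'})(x)|\le Cs^{\mu(D-|\beta|)}\le Cs^{b-|\beta|}.$$
For $|\beta|\ge D$ the same bound holds because $s^{b-|\beta|}\ge1$. By Lemma 7, $f_s-f_{s'}$ agrees on $\mathbb B^\circ$ with a member of $\mathfrak S_\kappa$. So does $f_{s_0}=\sum_{\nu,\nu'}\Omega^{s_0}_\nu\Omega^{s_0}_{\nu'}p_\nu$, since the hypothesis of Lemma 7 is trivial for a constant scale.

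The last scale satisfies $C_0s\le\|h_1\|^N$. By (5) and the second part of Lemma 4 with $i=0$, the condition $\Omega^s_\nu(x)\ne0$ then implies $x\in A_\nu$. Thus $f_s=f$ on $\mathbb B^\circ$ for this scale. Summing the differences shows that $f$ agrees with a member of $\mathfrak S_\kappa$ on $\mathbb B^\circ$. By continuity, it does so on $\mathbb B$.

To pass to $\mathbb R^n$, define
$$\hat f(x,t)=t^{d+D}f(x/t)\ \text{ for } t>0,\qquad \hat f(x,t)=0\ \text{ for } t\le0 .$$
This function is piecewise polynomial, and it is polyhedral if $f$ is. Its pieces are divisible by $t^D$. Its derivatives of order less than $D$ therefore tend to zero locally uniformly as $t\to0^+$, so $\hat f$ is $C^{D-1}$. By what we have proved, $\hat f$ agrees with a member of $\mathfrak S_\kappa$ on $[-1,1]^{n+1}$.

Let $\iota(r)=1/(1+r^2)$, and put $r=\sum_ix_i^2$ and $t=\iota(r)$. Then $(tx,t)\in[-1,1]^{n+1}$ for every $x\in\mathbb R^n$, and
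$$f(x)=(1+r^2)^{d+D}\,\hat f(tx,t).$$
Hence $f\in\mathfrak S_\kappa$. ∎

### 5.5 A Fixed Language, and Automatic Differentiation

The primitives produced above depend on the program. For countably many programs, they can be merged into one.

**Corollary 1.** *For each $\kappa\ge1$ there is a $C^\kappa$ function $U:\mathbb R^3\to\mathbb R$ with the following property. Every program of $\Lambda_{\mathtt{if}}$ with rational numerals whose denotation satisfies the hypotheses of Theorem 1 is equivalent to a program of $\Lambda_{\{+,\times,\iota,U\}}$.*

*In particular, for $\kappa=1$, a program of $\Lambda_{\mathtt{if}}$ with rational numerals is $C^1$ if and only if it has an equivalent in this conditional-free calculus.*

*Proof.* There are countably many such programs, and each uses finitely many primitives. Apart from $+$, $\times$ and $\iota$, these primitives occur inside the representation of $\hat f$, so they are evaluated only on bounded sets. Cut them off outside those sets. Translate them so that their supports are disjoint and locally finite, and let $U$ be their sum. Each primitive is recovered from $U$ by adding constants to the arguments.

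For the last assertion, take $D=2$ in one direction. In the other, use Proposition 1 and the closure of $C^1$ under composition. ∎

The AD correctness theorem of [2, Theorem 2] applies to the rewritten program. Given the partial derivatives of the primitives, ordinary forward AD thus returns the derivative of the original function at every input, including inputs on the boundaries between branches.

## 6 On Volumes and Lost Derivatives

We now show that the two layers used for polyhedral functions are necessary. Let $V$ be the $n\times D$ matrix with entries $1/(i+l)$, and define
$$\operatorname{vol}_{n,D}(x)=\operatorname{vol}\{s\in[0,\infty)^D: Vs\le x\}\qquad(x\in\mathbb R^n).$$

**Theorem 2.** *Let $D\ge2$, $m\ge1$ and $n>mD(\lfloor\sqrt D\rfloor+1)$. The function $\operatorname{vol}_{n,D}$ is polyhedral, of class $C^{D-1}$, and definable with rational numerals. If $\kappa>\sqrt D$, then on no neighbourhood of the origin is it a superposition of $C^\kappa$ functions of at most $m$ variables.*

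Write $f=\operatorname{vol}_{n,D}$. Let $v_1,\dots,v_D$ be the columns of $V$, and let $H$ be the indicator of the positive orthant. Then $f(x)=\int_{[0,\infty)^D}H(x-Vs)\,ds$. In the sense of distributions,
$$\partial_{v_1}\cdots\partial_{v_D}f=H.\tag{8}$$

The first assertions of the theorem are classical, because $f$ is a *truncated power* [7, 5]. We recall the argument. The function $f$ is the density of the image of Lebesgue measure on $[0,\infty)^{n+D}$ under the matrix $[I\mid V]$. Differentiating such a density along a column deletes that column.

Since $V$ is a Cauchy matrix, any $n$ columns of $[I\mid V]$ form a basis. Every derivative of $f$ of order $D$ is therefore a rational linear combination of indicators of rational simplicial cones. So $f$ is $C^{D-1}$, and it is a polynomial on each chamber of a rational hyperplane arrangement. These polynomials are homogeneous of degree $D$, because $f$ is, and so their coefficients are rational.

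For the lower bound we may decrease $\kappa$, so assume $\sqrt D<\kappa<\sqrt{D+1}$. Then $\kappa$ is not an integer, and $\lceil\kappa\rceil=\lfloor\sqrt D\rfloor+1$. Put $M=m\lceil\kappa\rceil$, so that $n>MD$.

We show first that, below order $\kappa^2$, a superposition is a sum of terms that each depend on few polynomials. We then construct test functions that ignore all such terms.

### 6.1 A Normal Form

**Lemma 8.** *Near the origin, every superposition of $C^\kappa$ functions of at most $m$ variables has the form*
$$\sum_iP_i(x)\,F_i(Q_i(x))+O(\|x\|^{\kappa^2}).$$
*The sum is finite, each $P_i$ is a polynomial, each $F_i$ is continuous, and each $Q_i:\mathbb R^n\to\mathbb R^M$ is a polynomial map of degree at most $D$.*

*Proof.* Write $r=\|x\|$ and $\eta=\kappa-1>0$. A *term of weight* $e\ge1$ is a function that is $O(r^{1+e\eta})$ and is the product of a polynomial and $e$ factors $F(Q(x))$. In each factor, $F$ is continuous and $Q:\mathbb R^n\to\mathbb R^m$ has degree at most $D$. Multiplying a term by a polynomial preserves its weight, and weights add under products.

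We prove by induction that every superposition $u$ can be written as
$$u=u(0)+P+E+O(r^{\kappa^2}),$$
where $P$ is a polynomial of degree at most $D$ with $P(0)=0$, and $E$ is a finite sum of terms. Monomials of degree greater than $D$ can always be moved into the error, since $\kappa^2<D+1$. The claim is clear for constants and projections.

Apply a primitive $G$ to a tuple $u$ of functions of this form, so that $P$ and $E$ are now tuples. Since $G$ is locally Lipschitz, the errors contribute $O(r^{\kappa^2})$. Write
$$G(u(0)+y)=T(y)+R(y),$$
where $T$ is the Taylor polynomial of degree $\lfloor\kappa\rfloor$. Then $\partial^\alpha R(y)=O(\|y\|^{\kappa-|\alpha|})$ for $|\alpha|\le\lfloor\kappa\rfloor$. The function $T(P+E)$ has the required form. For the remainder, we have
$$R(P+E)=\sum_{|\alpha|\le\lfloor\kappa\rfloor}\frac{\partial^\alpha R(P)}{\alpha!}\,E^\alpha+O(\|E\|^\kappa).$$
The error is $O(r^{\kappa^2})$, because $E=O(r^\kappa)$.

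Multiply out $E^\alpha$. The product of $\partial^\alpha R(P)$ with terms of weights $e_1,\dots,e_{|\alpha|}$ has $1+\sum_ie_i$ factors. It vanishes to order at least
$$\kappa-|\alpha|+\sum_i(1+e_i\eta)=1+\Big(1+\sum_ie_i\Big)\eta .$$
It is therefore a term, and the induction is complete.

A term of weight $e\ge\kappa+1$ is $O(r^{\kappa^2})$ and can be discarded. Each remaining term has at most $\lceil\kappa\rceil$ factors, which we combine into one function of $M$ polynomials. ∎

### 6.2 Test Functions

Choose weights $w_1,\dots,w_n>1$ that are linearly independent over $\mathbb Q$ and satisfy $D\max_iw_i<\kappa^2$. For small $t>0$, write
$$t^wy=(t^{w_1}y_1,\dots,t^{w_n}y_n).$$
The *weight* of a monomial $x^\gamma$ is $w\cdot\gamma$, and distinct monomials have distinct weights. For a nonzero polynomial $J$, let $\operatorname{wt}J$ be the least weight of its monomials.

For an index $a$, let $O_a=\{y: y_i\ne0\text{ for all } i\ne a\}$. Let $\mathcal T_{a,L}$ consist of the smooth functions $\phi$ with compact support in $O_a$ such that
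$$\int y_a^l\,\phi(y)\,dy_a=0\qquad(0\le l<L)$$
for all values of the other coordinates.

**Lemma 9.** *Let $Q:\mathbb R^n\to\mathbb R^M$ be a polynomial map of degree at most $D$, let $F$ be continuous near $Q(0)$, and let $P$ be a polynomial. There is an index $a$ such that, for every $N$, there is $L$ with*
$$\int P(t^wy)\,F(Q(t^wy))\,\phi(y)\,dy=O(t^N)\qquad\text{for all }\phi\in\mathcal T_{a,L}.$$

*Proof.* We may assume $P=1$. Indeed, $P(t^wy)$ is a sum of monomials in $y$ times nonnegative powers of $t$. Multiplying $\phi$ by such a monomial reduces $L$ by at most $\deg P$.

Let $p\le M$ be the generic rank of the Jacobian of $Q$, and fix $p$ rows of that rank. For a set $I$ of $p$ columns, let $J_I$ be the corresponding minor, with $J_\emptyset=1$. Among the nonzero minors, choose one that minimizes $\operatorname{wt}J_I+\sum_{i\in I}w_i$. Let $x^\gamma$ be its monomial of least weight.

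We have $|I|+|\gamma|\le p+p(D-1)<n$. So there is an index $a\notin I$ with $\gamma_a=0$.

For $i\in I$, put $I_i=(I\setminus\{i\})\cup\{a\}$. By Cramer's rule, with suitable signs, the vector field
$$\partial_{x_a}+\sum_{i\in I}\pm\frac{J_{I_i}}{J_I}\,\partial_{x_i}$$
annihilates the chosen components of $Q$ wherever $J_I\neq0$. It annihilates the other components too, since all minors of order $p+1$ vanish. In the coordinates $y$, it is a multiple of
$$\partial_{y_a}+\sum_{i\in I}c_i(t,y)\,\partial_{y_i},\qquad c_i=\pm\,t^{w_a-w_i}\,\frac{J_{I_i}(t^wy)}{J_I(t^wy)} .$$

If $J_{I_i}\ne0$, minimality gives $\operatorname{wt}J_{I_i}+w_a-w_i\ge\operatorname{wt}J_I$. Equality would give an identity of monomials $x^{\gamma'}x_a=x^\gamma x_i$. This is impossible, because $x_a$ does not divide the right side. So the inequality is strict.

Factor the monomial $t^{w\cdot\gamma}y^\gamma$ out of the denominator of $c_i$, and expand the rest in a geometric series. We find $\varepsilon>0$ such that, for every $N$,
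$$c_i(t,y)=\sum_{\sigma}t^\sigma c_{i,\sigma}(y)+O(t^N).\tag{9}$$
The sum is finite, every $\sigma$ is at least $\varepsilon$, and the error is bounded in $C^1$ on compact subsets of $O_a$. The $c_{i,\sigma}$ are Laurent polynomials. They are *polynomials* in $y_a$, because $\gamma_a=0$.

Put $F_t(y)=F(Q(t^wy))$. For every smooth $\phi_1$ with compact support in $O_a$, and for small $t$, integration by parts gives
$$\int F_t\,\partial_a\phi_1=-\sum_{i\in I}\int F_t\,\partial_i(c_i\phi_1).\tag{10}$$
This holds first for smooth $F$, and then for continuous $F$ by uniform approximation.

We now argue by induction on $N$, in steps of $\varepsilon$. The case $N=0$ holds because $F_t$ is bounded. Suppose the claim holds for $N$, with $L_0$ vanishing moments. Take the expansions (9) to order $N+\varepsilon$, and let $L_1$ bound the degrees in $y_a$ of their coefficients.

Every $\phi\in\mathcal T_{a,L_0+L_1+1}$ is $\partial_a\phi_1$ for some $\phi_1\in\mathcal T_{a,L_0+L_1}$. Since $i\ne a$ for $i\in I$, each function $\partial_i(c_{i,\sigma}\phi_1)$ belongs to $\mathcal T_{a,L_0}$. Substituting (9) into (10) gives $\int F_t\,\phi=O(t^{N+\varepsilon})$. ∎

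*Proof of Theorem 2.* Suppose that $f$ is such a superposition near the origin, and write it as in Lemma 8. Take $L$ large enough for Lemma 9 to apply to every summand, with $N=\kappa^2$.

The functions $1,y,\dots,y^{L-1}$ and $\mathbf 1_{y>0}$ are linearly independent on $\mathbb R\setminus\{0\}$. So there is a smooth $\psi$, compactly supported in $\mathbb R\setminus\{0\}$, whose first $L$ moments vanish and which satisfies $\int_0^\infty\psi=1$.

Put $\phi(y)=\prod_i\psi(y_i)$. All partial derivatives of $\phi$ belong to $\mathcal T_{a,L}$, for every $a$. Define $\Phi_t$ by $\Phi_t(t^wy)=t^{-\sum_iw_i}\phi(y)$. By (8),
$$(-1)^D\int f\ \partial_{v_1}\cdots\partial_{v_D}\Phi_t\,dx=\int H\,\Phi_t\,dx=1 .$$

On the other hand, the left side is a fixed linear combination of the quantities
$$t^{-w\cdot\beta}\int f(t^wy)\,\partial^\beta\phi(y)\,dy,\qquad|\beta|=D .$$
Each integral is $O(t^{\kappa^2})$. For the summands of Lemma 8 this is Lemma 9, and for the error it follows from $\|t^wy\|=O(t)$. Since $w\cdot\beta<\kappa^2$, the left side tends to zero with $t$. This is a contradiction. ∎

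### 6.3 Consequences

**Corollary 2.** *Let $k\ge1$ be an integer.*

1. *There is a bound $m$ such that every $C^k$ program of $\Lambda_{\mathtt{if}}$ is a superposition of $C^k$ functions of at most $m$ variables if and only if $k=1$.*
2. *Ternary $C^k$ primitives express all $C^{k^3}$ programs, and all polyhedral $C^{k^2}$ programs.*
3. *For $k\ge2$, no collection of $C^k$ primitives of bounded arity expresses all polyhedral $C^{k^2-2}$ programs.*

*Proof.* For the second claim, apply Theorem 1 with $D=k^3+1$ and with $D=k^2+1$. For the third, apply Theorem 2 with $D=k^2-1$. The first follows from the other two, because $k\le k^2-2$ when $k\ge2$. ∎

**Remark.** The proof of Theorem 2 uses only the germs of the primitives at the points reached from the origin. It therefore covers primitives with open domains. It also covers any deterministic language in which a terminating run performs finitely many primitive operations and tests only open conditions. Examples are recursive languages whose comparisons are undefined at ties, in the style of [1]. In such a language, all inputs close to the origin follow the same finite trace, and that trace is a superposition.

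## 7 Related Work

Our starting point is [2], which supplies the calculus, the Containment Theorem and the correctness of AD without conditionals. Its refinement types extend the continuity analysis of Chaudhuri, Gulwani and Lublinerman [6] to higher types. Those systems certify a given program, whereas we ask whether an equivalent program exists that needs no certificate.

The failure of AD at conditionals was studied by Beck and Fischer [3]. Later semantic work makes comparisons partial [1], or proves correctness almost everywhere [12, 13]. These results keep the program and restrict the inputs. For $C^1$ programs with polynomial arithmetic, Corollary 1 keeps all inputs and changes the program.

Removing case distinctions has also been studied at the level of continuity. Hertrich and Sering [8] remove branches from algorithms for spanning trees and flows, using maxima and affine maps. The Pierce–Birkhoff conjecture asked whether maxima and minima of polynomials give all continuous piecewise polynomial functions. Lai, Lim and Ren [11] recently refuted it. Maxima are not differentiable, so these works do not address the classes considered here.

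The closest mathematical antecedents come from Hilbert's thirteenth problem. Kolmogorov [10] represented every continuous function on a cube using addition and continuous functions of one variable. Vitushkin proved that, for $k\ge1$ and $n/K>m/k$, some $C^K$ function of $n$ variables is not a superposition of $C^k$ functions of $m$ variables; see [14]. Thus for arbitrary functions the loss of smoothness must grow with the dimension. Theorem 1 shows that it does not grow for piecewise polynomials. Vitushkin's argument is non-constructive and does not produce piecewise polynomial examples, which Theorem 2 does. We know of no earlier result giving either bound.

Several ingredients are classical. Gluing local polynomials at a scale governed by the distance to a closed set follows Whitney [16]. Testing sums of superpositions against annihilating measures follows Vitushkin and Henkin [15]. Truncated powers and their smoothness come from spline theory [7, 5].

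## 8 Conclusion and Future Work

For programs with polynomial arithmetic, conditionals add nothing in class $C^1$ to what primitives of bounded arity can express. From class $C^2$ onwards they do add something. For affine guards, the critical regularity of the primitives for $C^{D-1}$ programs is exactly $\sqrt D$. Consequently, a type system for higher differentiability cannot be complete, even up to program equivalence, if it only composes equally smooth primitives of bounded arity. It needs a further principle, such as a rule for gluing branches.

We have not settled the endpoint $\kappa=\sqrt D$. For polynomial guards, we have located the critical exponent only between $D^{1/3}$ and $D^{1/2}$. Theorem 1 does not cover division, roots or transcendental operations in the source program. Finally, our primitives are given by infinite series, and we have not bounded the size of the rewritten term. It would be useful to know when elementary primitives and small terms suffice.

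## References

1. M. Abadi, G. D. Plotkin. A simple differentiable programming language. *Proc. ACM Program. Lang.* 4 (POPL), 2020.
2. G. Barthe, R. Crubillé, U. Dal Lago, F. Gavazzo. On the versatility of open logical relations: continuity, automatic differentiation, and a containment theorem. *ESOP*, 2020.
3. T. Beck, H. Fischer. The if-problem in automatic differentiation. *J. Comput. Appl. Math.* 50, 1994.
4. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
5. C. de Boor, K. Höllig, S. Riemenschneider. *Box Splines*. Springer, 1993.
6. S. Chaudhuri, S. Gulwani, R. Lublinerman. Continuity analysis of programs. *POPL*, 2010.
7. W. Dahmen. On multivariate B-splines. *SIAM J. Numer. Anal.* 17, 1980.
8. C. Hertrich, L. Sering. ReLU neural networks of polynomial size for exact maximum flow computation. *Mathematical Programming*; arXiv:2102.06635.
9. A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.
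10. A. N. Kolmogorov. On the representation of continuous functions of several variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.
11. Z. Lai, L.-H. Lim, J. Ren. Pierce–Birkhoff conjecture is false. arXiv:2609.10420, 2026.
12. W. Lee, H. Yu, X. Rival, H. Yang. On correctness of automatic differentiation for non-differentiable functions. *NeurIPS*, 2020.
13. D. Mazza, M. Pagani. Automatic differentiation in PCF. *Proc. ACM Program. Lang.* 5 (POPL), 2021.
14. A. G. Vitushkin. On Hilbert's thirteenth problem and related questions. *Russian Math. Surveys* 59, 2004.
15. A. G. Vitushkin, G. M. Henkin. Linear superpositions of functions. *Russian Math. Surveys* 22, 1967.
16. H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.* 36, 1934.
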